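\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\GC}{\mathrm{GC}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Q}{\mathbb{Q}}

\title{\bf Kolmogorov's Formula with Spectral Zeros and the Memory of Local Granger Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

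\begin{document}
\maketitle

\begin{abstract}
Local Granger causality rests on the nonstationary version of Kolmogorov's formula, which expresses the one-step prediction error through the current spectral density. The formula is known for spectra bounded away from zero, but Hosoya's causality measure involves a residual spectrum that can vanish even for a stable vector autoregression. We determine the prediction error of one-sided multivariate locally stationary processes without the positivity condition. The answer is not local: a zero of the transfer function contributes only while the time integral of its negative log-modulus is at a running maximum. For geometrically decaying coefficients, the resulting expression is always an upper bound. It is the exact limit under a separation condition, and also for almost every process. Hence Kolmogorov's formula fails for every such process in which a zero enters the unit disc. In contrast, it holds for almost every process with polynomially decaying coefficients, spectral zeros included. We deduce the limit of Hosoya's measure. It equals the local Granger causality of Liu, Taniguchi and Ombao plus an explicit memory term, and the time-varying spectral density alone does not determine it.
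\end{abstract}

\section{Introduction}
Causality in the sense of \cite{granger} is a comparison of two prediction errors. For stationary series, Kolmogorov's formula turns each error into an integral of a log-spectrum. This is the basis of the frequency-domain measures of \cite{geweke} and \cite{hosoya}. Brain signals and financial series change their dynamics while they are observed, so one would like to read the strength of causality at each time from the spectrum at that time.

\cite{d96} extended Kolmogorov's formula to locally stationary processes whose spectral density is bounded away from zero. \cite{lto} combined this result with Hosoya's construction. They defined a local Granger causality $\GC(u)$, developed inference for it, and stated in their Proposition 2.2 that it is the limit of the time-domain Hosoya measure. Their argument applies Dahlhaus's theorem to a residual process. The spectrum of that residual may vanish although the observed spectrum is uniformly positive definite. In a stationary model such a zero is an accident. In a time-varying model it must occur whenever a zero of the residual transfer function crosses the unit circle, and no small perturbation removes it.

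The available theory stops short of this case. The likelihood theory of \cite{d00} and the prediction theory of \cite{rs} also work with positive spectra. The determinant asymptotics of \cite{kms}, \cite{ms} and \cite{es} concern nonvanishing symbols; see the survey of \cite{blm}. \cite{hallin} showed that classical invertibility is not the relevant notion for forecasting time-varying moving averages. \cite{tc} constructed exponentially accurate pseudomodes of slowly varying Toeplitz matrices. The closest work on determinants is \cite{bpz}. It treats banded triangular matrices of this kind after the addition of a full Gaussian noise matrix, which lifts the small singular values and leads to a local formula. We know of no general formula for the prediction error itself in the presence of such zeros.

We find one here. Let $A_u(z)$ be the transfer function at rescaled time $u$, let $z_i(u)$ be the zeros of its determinant in order of modulus, and let $\Sigma_{t,T}$ be the one-step prediction error matrix. For a moving average of finite order, the formula reads
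\begin{equation}\label{intro}
\frac1{2T}\sum_{t\le uT}\log\det\Sigma_{t,T}\longrightarrow
\int_0^u\log|\det A_v(0)|\dif v+\sum_i\max_{w\le u}\int_0^w\log\frac1{|z_i(v)|}\dif v .
\end{equation}
Kolmogorov's formula has $\int_0^u\log^+(1/|z_i(v)|)\dif v$ in place of each maximum. If the coefficients decay like $R^{-j}$, the moduli in \eqref{intro} are truncated at $R$, and Kolmogorov's formula is recovered at the endpoint $R=1$. We prove the formula for almost every process in each of these classes. For $R>1$ we also prove the upper bound for every process, equality for every process with suitably separated zeros, and a version at a single time point. As a consequence we obtain the limit of Hosoya's measure. Proposition 2.2 of \cite{lto} fails for a smooth stable bivariate VAR(1), but its conclusion holds in $L^1$ for almost every process with polynomially decaying coefficients.

The proofs expand the covariance determinant into squared minors and classify them by an integer-valued flux. One-step prediction with as many noises as observations forces this flux to be monotone in time, which produces the running maxima. Several tools are borrowed. The rescaling $z\mapsto rz$ goes back to \cite{ss}. The use of the Alexandrov--Fenchel inequalities to compare sums over bases is due to \cite{stanley}. Random perturbation is a standard way to rule out cancellation in determinants, as in \cite{bpz}; our perturbation stays inside the model. For a single zero, the delay is a relative of the delayed loss of stability studied by \cite{neishtadt}.

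Section \ref{s2} states the prediction theorems and Section \ref{s3} applies them to causality. Section \ref{s4} works out three examples. The proofs are in Appendix \ref{aA}, supported by Appendices \ref{aB} and \ref{aC}.

\subsection{Notations}
We write $x^+=\max(x,0)$, $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. The symbol $\var(X\mid\cdot)$ is the error covariance of the best linear predictor. Constants $c,C>0$ do not depend on $T$, and limits are taken as $T\to\infty$.

\section{Prediction Error of Locally Stationary Processes}\label{s2}
Consider the real $m$-dimensional process
\begin{equation}\label{model}
X_{t,T}=\sum_{j\ge0}A_{t,T}(j)\,\ep_{t-j},\qquad t=1,\dots,T,
\end{equation}
where $\{\ep_t\}$ is white noise with covariance $I_m$.

\begin{asp}\label{A1}
For a given $R\in[1,\infty]$, there are continuous curves $A(\cdot,j):[0,1]\to\mathbb R^{m\times m}$ such that, for $r=1$ and for every $0<r<R$,
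\begin{equation}\label{decay}
\sum_j r^j\sup_u\|A(u,j)\|<\infty,\qquad
\sum_j r^j\max_{t\le T}\|A_{t,T}(j)-A(t/T,j)\|\to0 .
\end{equation}
Moreover, $\det A(u,0)\ne0$ for all $u$.
\end{asp}

Moving averages of finite order have $R=\infty$, and stable time-varying VARMA processes have some $R>1$. The value $R=1$ allows the slowly decaying coefficients used by \cite{lto}. No lower bound on the spectrum is assumed. Put
\[
A_u(z)=\sum_jA(u,j)z^j,\qquad f(u,\lambda)=\frac1{2\pi}A_u(e^{\mi\lambda})A_u(e^{\mi\lambda})^*,
\]
and $\Sigma_{t,T}=\var(X_{t,T}\mid X_{s,T},\,1\le s<t)$. The accumulated prediction error, and its value according to Kolmogorov's formula, are
\[
D_T(u)=\frac1{2T}\sum_{t\le uT}\log\det\Sigma_{t,T},\qquad
\cK(u)=\frac1{4\pi}\int_0^u\!\!\int_{-\pi}^{\pi}\log\det2\pi f(v,\lambda)\dif\lambda\dif v .
\]
Thus $2TD_T(u)$ is the log-determinant of the covariance matrix of the first $\lfloor uT\rfloor$ observations.

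\subsection{Active and dormant zeros}
List the zeros $z_1(u),z_2(u),\dots$ of $\det A_u$ in $|z|<R$ by increasing modulus, with multiplicity. Let $\gamma_i(u)=-\log|z_i(u)|$, and set $\gamma_i(u)=-\log R$ if there are fewer than $i$ zeros. By Hurwitz's theorem $\gamma_i$ is continuous, with values in $[-\infty,\infty)$. Define
\[
S_i(u)=\int_0^u\gamma_i(v)\dif v,\qquad M_i(u)=\max_{0\le v\le u}S_i(v),
\]
\begin{equation}\label{D}
\cD(u)=\int_0^u\log|\det A(v,0)|\dif v+\sum_{i\ge1}M_i(u).
\end{equation}
The maxima exist because $S_i$ is upper semicontinuous.

\begin{dfn}
A zero $z_i(u)$ in the open unit disc is \emph{active} if $S_i(u)=M_i(u)$ and \emph{dormant} otherwise. The \emph{memory term} $\cE(u)$ is the sum of $\gamma_i(u)$ over the dormant zeros. We say that \emph{a zero enters the disc before $u$} if $\gamma_i(v)<0<\gamma_i(v')$ for some $i$ and some $v<v'\le u$.
\end{dfn}

For $R>1$, Jensen's formula gives
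\begin{equation}\label{KD}
\cK(u)-\cD(u)=\sum_i\Bigl\{\int_0^u\gamma_i^+(v)\dif v-M_i(u)\Bigr\}=\int_0^u\cE(v)\dif v .
\end{equation}
This is positive exactly when a zero enters the disc before $u$.

For fixed $u$, let $v_i$ be the last maximizer of $S_i$ on $[0,u]$. Then $v_1\ge v_2\ge\cdots$. Indeed, $v_{i+1}>v_i$ would give $\int_{v_i}^{v_{i+1}}\gamma_i\ge\int_{v_i}^{v_{i+1}}\gamma_{i+1}\ge0$, contrary to the choice of $v_i$. In particular the active zeros are $z_1(u),\dots,z_k(u)$ for some $k$. The \emph{separation condition at $u$} is
\begin{equation}\label{gap}
\gamma_i>\gamma_{i+1}\text{ on }[v_{i+1},v_i]\quad\text{for every $i\ge1$ with }v_{i+1}<v_i .
\end{equation}

\subsection{Main results}
Our first result concerns every process with geometric decay.

\begin{thm}\label{T1}
Suppose Assumption \ref{A1} holds with $R>1$, and let $u\in(0,1]$.
\begin{itemize}
\item[(i)] We have $\limsup D_T(u)\le\cD(u)$. In particular, $\limsup D_T(u)<\cK(u)$ whenever a zero enters the disc before $u$.
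\item[(ii)] Under \eqref{gap}, $D_T(u)\to\cD(u)$.
\end{itemize}
\end{thm}

\begin{rem}
If $f$ is positive definite, then \eqref{gap} holds and $\cD=\cK$. More generally, let each $\gamma_i$ vanish at finitely many points, all in $(0,1)$, and change sign at each. If no zero enters the disc, the only sign changes are from positive to negative, and \eqref{gap} follows. For these processes, therefore, $D_T\to\cK$ on $[0,1]$ \emph{if and only if} no zero enters the disc. Zeros that only leave it do no harm.
\end{rem}

Condition \eqref{gap} can fail in a stable way, for instance when two real zeros merge into a complex pair. To remove it we need a notion of almost every process. Let
\[
g(u)=\sum_{l\ge0}e^{-\sqrt l}\,(\xi_l\cos\pi lu+\xi_l'\sin\pi lu),
\]
with independent standard normal $\xi_l,\xi_l'$. Its paths are $C^\infty$. Let $g_0,g_1,\dots$ be $m\times m$ matrices whose entries are independent copies of $g$. Starting from any array that satisfies \eqref{decay}, we form the array
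\begin{equation}\label{pert}
A_{t,T}(j)+\delta_T\,\sigma_j\,g_j(t/T),\qquad 0<\delta_T\to\delta\in[0,\infty),\quad \log\delta_T=o(T),
\end{equation}
whose curves are $A(\cdot,j)+\delta\sigma_jg_j$. The $g_j$ are drawn once and then treated as known coefficients. The weights keep the array in its class:
\begin{itemize}
\item[(a)] \emph{Geometric decay}: $1<R<\infty$ and $\sigma_j=R^{-j}(1+j)^{-2}$.
\item[(b)] \emph{Finite order}: $R=\infty$, $A_{t,T}(j)=0$ for $j>q$, and $\sigma_j=\mathbf 1\{j\le q\}$.
\item[(c)] \emph{Polynomial decay}: $R=1$ and $\sigma_j=(1+j)^{-2}$. If $\delta=0$, we require here that the starting array satisfy \eqref{decay} for some radius greater than one.
\end{itemize}
With $\delta_T\equiv\delta>0$, a statement that holds almost surely for every starting point is prevalent in the sense of \cite{hsy}. With $\delta=0$, the perturbation leaves $f$ unchanged.

\begin{thm}\label{T2}
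In each of the cases (a)--(c), the following holds with probability one, all quantities being computed from the perturbed array. If $\det A(\cdot,0)$ vanishes nowhere, and in case (b) $\det A(\cdot,q)$ also vanishes nowhere, then
\[
\sup_{0\le u\le1}|D_T(u)-\cD(u)|\to0 .
\]
In case (c), moreover, $\cD=\cK$ and
\[
\int_0^1\Bigl|\log\det\Sigma_{\lceil uT\rceil,T}-\frac1{2\pi}\int_{-\pi}^\pi\log\det2\pi f(u,\lambda)\dif\lambda\Bigr|\dif u\to0 .
\]
\end{thm}

The theorem allows any pattern of crossings and collisions among the zeros. Next we pass from time averages to a single prediction.

\begin{thm}\label{T3}
Suppose Assumption \ref{A1} holds with $R>1$, and $D_T(u)\to\cD(u)$ for a given $u\in(0,1]$. Let $k$ be the number of active zeros at $u$. Assume that $S_{k+1}(u)<M_{k+1}(u)$. If $k\ge1$, assume also that $S_k(v)<S_k(u)$ for all $v<u$ and that $\gamma_k(u)>\gamma_{k+1}(u)$. Then
\[
\log\det\Sigma_{\lfloor uT\rfloor,T}\to\frac1{2\pi}\int_{-\pi}^\pi\log\det2\pi f(u,\lambda)\dif\lambda-2\cE(u).
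\]
\end{thm}

The three conditions on the zeros can fail only when a zero lies on the unit circle, when a dormant zero is just becoming active, or when an active and a dormant zero have equal modulus.

\section{Local Granger Causality}\label{s3}
\subsection{The limit of Hosoya's measure}
Let $X_{t,T}=\sum_{j\ge0}H_{t,T}(j)\ep_{t-j}$ now have dimension $m+m'$. Partition it into $X^{(1)}\in\mathbb R^m$ and $X^{(2)}\in\mathbb R^{m'}$, and partition $\ep$, $H$ and $f$ accordingly.

\begin{asp}\label{A2}
The array $H$ satisfies Assumption \ref{A1}, $H_{t,T}(0)_{12}=0$, and $\det H_u(z)\ne0$ for all $u$ and all $|z|\le1$.
\end{asp}

This is the innovation form in Geweke's normalization, and the observed spectrum is uniformly positive definite. Up to a nonsingular factor, $\ep^{(2)}_t$ is Hosoya's one-way effect component, which \cite{lto} call the companion process. The time-domain measure and their local Granger causality are
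\[
\HM_{t,T}=\log\frac{\det\var(X^{(1)}_{t,T}\mid X^{(1)}_{s,T},\,1\le s<t)}{\det\var(X^{(1)}_{t,T}\mid X^{(1)}_{s,T},\ep^{(2)}_s,\,1\le s<t)},
\]
\[
\GC(u)=\frac1{2\pi}\int_{-\pi}^\pi\log\frac{\det 2\pi f(u,\lambda)_{11}}{|\det H_u(e^{\mi\lambda})_{11}|^2}\dif\lambda .
\]
Assumption \ref{A2} does not prevent $\det H_u(z)_{11}$ from vanishing on the closed unit disc.

\begin{thm}\label{T4}
Suppose Assumption \ref{A2} holds, and compute $\gamma_i$ and $\cE$ from $A=H_{11}$.
\begin{itemize}
\item[(i)] If $R>1$, then
\begin{equation}\label{HM}
\liminf\frac1T\sum_{t\le uT}\HM_{t,T}\ge\int_0^u\{\GC(v)+2\cE(v)\}\dif v .
\end{equation}
\item[(ii)] The averages converge to the right side of \eqref{HM} if $R>1$ and \eqref{gap} holds, and also for almost every $H_{11}$ in cases (a) and (b) of Theorem \ref{T2}. In either situation, if $u$ meets the conditions of Theorem \ref{T3}, then
\[
\HM_{\lfloor uT\rfloor,T}\to\GC(u)+2\cE(u).
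\]
\item[(iii)] For almost every $H_{11}$ in case (c), $\int_0^1|\HM_{\lceil uT\rceil,T}-\GC(u)|\dif u\to0$.
\end{itemize}
In the almost sure statements, Assumption \ref{A2} and the nonsingularity conditions of Theorem \ref{T2} are imposed on the perturbed array.
\end{thm}

\begin{rem}
For $R>1$, Geweke's measure of the stationary process with spectrum $f(u,\cdot)$ is $\GC(u)+2\sum_i\gamma_i^+(u)$. The limit in (ii) thus lies between the local measures of Hosoya and Geweke, at a position set by the history of the zeros. \cite{lto} introduce the companion process as a residual on the finite past and identify it with the innovation component in the proof of their Proposition 2.1. We follow the latter reading, which is Hosoya's. With finite-past residuals, the conditioning variables span the whole observed past. Then $\HM_{t,T}$ becomes Geweke's measure, and its limit is at least as far from $\GC(u)$.
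\end{rem}

\subsection{Time-varying vector autoregressions}
Autoregressions are a thin subset of class (a), so they need their own statement. Let
\begin{equation}\label{VAR}
\sum_{j=0}^q\Phi(t/T,j)X_{t-j,T}=\ep_t,\qquad\Phi_u(z)=\sum_{j=0}^q\Phi(u,j)z^j .
\end{equation}
The curves are continuous, and constant for $u\le0$, where the process is stationary. We assume that $\Phi(u,0)_{12}=0$ and that $\det\Phi_u(z)\neq0$ for $|z|\le1$.

\begin{thm}\label{T5}
Let $\Phi(u,q)_{22}$ be nonsingular for all $u$, and compute $\gamma_i$ and $\cE$ from $A=\Phi_{22}$ with $R=\infty$. Then \eqref{HM} holds. The averages converge to its right side under \eqref{gap}, and also for almost every choice of the curves $\Phi(\cdot,j)_{22}$, in the sense of case (b) with $\delta_T\equiv\delta>0$.
\end{thm}

\subsection{Consequences for inference}
The limit in Theorem \ref{T5} is continuous in the curves for the uniform norm. Uniformly consistent estimates of the curves therefore give a consistent plug-in estimate of it. Without such a model the situation is different.

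\begin{cor}\label{C1}
Let a Gaussian process satisfy Assumption \ref{A2} with $R>1$, and let a zero of $\det H_{11}$ enter the disc before $u$. There is a second Gaussian process, satisfying Assumption \ref{A2} with $R=1$ and having the same spectral density $f$, such that no estimator of $T^{-1}\sum_{t\le uT}\HM_{t,T}$ is consistent under both.
\end{cor}

\section{Examples}\label{s4}
\begin{eg}[Scalar moving average]
Let $X_{t,T}=\ep_t+a(t/T)\ep_{t-1}$ with $a$ continuous and positive. This case is elementary and shows the mechanism. The covariance determinant of $n$ observations is $\sum_{t=0}^n\prod_{s=1}^ta(s/T)^2$, and $\var(\ep_n\mid X_{1,T},\dots,X_{n,T})$ is the last term divided by the sum. For $n=\lfloor uT\rfloor$ this ratio is $\exp[-2T\{M_1(u)-S_1(u)\}+o(T)]$. While $a<1$, the noise is learned with exponential accuracy. Once $a>1$, it takes a positive fraction of the sample to lose that accuracy.
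\end{eg}

\begin{eg}[Stable bivariate autoregression]
Let $X_{t,T}=\Psi(t/T)X_{t-1,T}+\ep_t$, where
\[
\Psi(u)=\begin{pmatrix}a(u)&b\\-a(u)^2/b&-a(u)\end{pmatrix},\qquad a(u)=e^{3u^+-1},\quad b>0 .
\]
Since $\Psi(u)^2=0$, a product of two consecutive coefficient matrices is $O(1/T)$. Hence Assumption \ref{A2} holds with $R=\infty$, $H_u(z)=I_2+\Psi(u)z$ and $\det H_u\equiv1$. The hypotheses of Proposition 2.2 of \cite{lto} hold as well. Here $\gamma_1(u)=3u-1$ and $S_1(u)=3u^2/2-u$. For $u\ne0,2/3$, Theorem \ref{T4} gives
\[
\HM_{\lfloor uT\rfloor,T}-\GC(u)\to(6u-2)\,\mathbf 1\{1/3<u<2/3\}.
\]
The limit drops by $2$ at $u=2/3$, where the model is analytic and no spectrum vanishes. On the other hand,
\[
\GC(u)=2\log\frac{\sqrt{(1+a)^2+b^2}+\sqrt{(1-a)^2+b^2}}{2\max(1,a)}\le2b,
\]
which is arbitrarily small. If the same coefficients are traversed in the opposite order, then $\cE\equiv0$.
\end{eg}

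\begin{eg}[An exceptional process]\label{E3}
Let $A_{t,T}(j)=A(t/T,j)$ with $A_u(z)=I_2+z\operatorname{diag}(e^{1-2u},e^{2u-1})$. The first example, applied to each coordinate, gives $D_T(1)\to1/4$. But $\gamma_1(u)=|1-2u|=-\gamma_2(u)$, so $\cD(1)=1/2$. Thus \eqref{gap} cannot be dropped from Theorem \ref{T1}(ii), and the null set in Theorem \ref{T2} is needed.
\end{eg}

\section{Conclusion}
When the spectrum of a locally stationary process may vanish, its prediction error depends on the path of the zeros and on the decay rate of its coefficients. Formula \eqref{D} describes this dependence from finite-order moving averages to polynomial decay, where it reduces to Kolmogorov's formula. For causality analysis, it identifies when $\GC(u)$ is the actual gain in Hosoya's prediction problem and gives the correction when it is not. The correction vanishes if there is no causality at any time, since $\det H_{11}$ then divides $\det H$.

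Three cases remain outside our results. We do not treat two-sided filters. We do not determine the limit on the exceptional set, which contains analytic curves with colliding moduli, as Example \ref{E3} shows. Finally, when an active and a dormant zero have equal modulus, we prove convergence of time averages only.

\begin{thebibliography}{99}\small
\bibitem[Alexandrov(1938)]{alex} Alexandrov, A. D. (1938). On the theory of mixed volumes of convex bodies IV. \emph{Mat. Sbornik} 3, 227--251.
\bibitem[Basak et al.(2019)]{bpz} Basak, A., Paquette, E. and Zeitouni, O. (2019). Regularization of non-normal matrices by Gaussian noise: the banded Toeplitz and twisted Toeplitz cases. \emph{Forum Math. Sigma} 7, e3.
\bibitem[B\"ottcher and Silbermann(1999)]{bs} B\"ottcher, A. and Silbermann, B. (1999). \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer.
\bibitem[Bourget et al.(2016)]{blm} Bourget, A., Alvarez Loya, A. and McMillen, T. (2016). Spectral asymptotics for Kac--Murdock--Szeg\H{o} matrices. arXiv:1610.00084.
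\bibitem[Dahlhaus(1996)]{d96} Dahlhaus, R. (1996). On the Kullback--Leibler information divergence of locally stationary processes. \emph{Stochastic Process. Appl.} 62, 139--168.
\bibitem[Dahlhaus(2000)]{d00} Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. \emph{Ann. Statist.} 28, 1762--1794.
\bibitem[Ehrhardt and Shao(2001)]{es} Ehrhardt, T. and Shao, B. (2001). Asymptotic behavior of variable-coefficient Toeplitz determinants. \emph{J. Fourier Anal. Appl.} 7, 71--92.
\bibitem[Geweke(1982)]{geweke} Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. \emph{J. Amer. Statist. Assoc.} 77, 304--313.
\bibitem[Granger(1969)]{granger} Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.
\bibitem[Hallin(1986)]{hallin} Hallin, M. (1986). Non-stationary $q$-dependent processes and time-varying moving-average models: invertibility properties and the forecasting problem. \emph{Adv. Appl. Probab.} 18, 170--210.
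\bibitem[Hosoya(1991)]{hosoya} Hosoya, Y. (1991). The decomposition and measurement of the interdependency between second-order stationary processes. \emph{Probab. Theory Related Fields} 88, 429--444.
\bibitem[Hunt et al.(1992)]{hsy} Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 217--238.
\bibitem[Kac et al.(1953)]{kms} Kac, M., Murdock, W. L. and Szeg\H{o}, G. (1953). On the eigenvalues of certain Hermitian forms. \emph{J. Rational Mech. Anal.} 2, 767--800.
\bibitem[Liu et al.(2021)]{lto} Liu, Y., Taniguchi, M. and Ombao, H. (2021). Statistical inference for local Granger causality. arXiv:2103.00209.
\bibitem[Lyons(2003)]{lyons} Lyons, R. (2003). Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98, 167--212.
\bibitem[Mejlbo and Schmidt(1962)]{ms} Mejlbo, L. C. and Schmidt, P. F. (1962). On the eigenvalues of generalized Toeplitz matrices. \emph{Math. Scand.} 10, 5--16.
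\bibitem[Neishtadt(1987)]{neishtadt} Neishtadt, A. I. (1987). Persistence of stability loss for dynamical bifurcations I. \emph{Differential Equations} 23, 1385--1391.
\bibitem[Roueff and S\'anchez-P\'erez(2016)]{rs} Roueff, F. and S\'anchez-P\'erez, A. (2016). Prediction of weakly locally stationary processes by auto-regression. arXiv:1602.01942.
\bibitem[Schmidt and Spitzer(1960)]{ss} Schmidt, P. and Spitzer, F. (1960). The Toeplitz matrices of an arbitrary Laurent polynomial. \emph{Math. Scand.} 8, 15--38.
\bibitem[Stanley(1981)]{stanley} Stanley, R. P. (1981). Two combinatorial applications of the Aleksandrov--Fenchel inequalities. \emph{J. Combin. Theory Ser. A} 31, 56--65.
\bibitem[Trefethen and Chapman(2004)]{tc} Trefethen, L. N. and Chapman, S. J. (2004). Wave packet pseudomodes of twisted Toeplitz matrices. \emph{Comm. Pure Appl. Math.} 57, 1233--1264.
\end{thebibliography}

\appendix
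\section{Proofs}\label{aA}
We first fix notation for all three appendices. Let $u\in(0,1]$ and $n=\lfloor uT\rfloor$.

\emph{Jensen's formula.} Put
\[
J(v,r)=\frac1{2\pi}\int_{-\pi}^\pi\log|\det A_v(re^{\mi\lambda})|\dif\lambda,\qquad
L_k(v)=\log|\det A(v,0)|+\sum_{i\le k}\gamma_i(v).
\]
For $r<R$ we have $J(v,r)=L_0(v)+\sum_i(\gamma_i(v)+\log r)^+$. Therefore
\begin{equation}\label{leg}
L_k(v)=\inf_{0<r<R}\{J(v,r)-k\log r\},
\end{equation}
and the infimum is attained at any $r$ for which exactly $k$ zeros lie in $|z|<r$. For $R>1$, the nonincreasing step function $k(v)=\#\{i:v_i>v\}$ satisfies
\begin{equation}\label{prof}
\int_0^uL_{k(v)}(v)\dif v=\cD(u).
\end{equation}

\emph{Minors.} Let $B$ have blocks $B_{ts}=A_{t,T}(t-s)$ for $1\le t\le n$ and $s\le n$, with $B_{ts}=0$ for $s>t$. Then $2TD_T(u)=\log\det\Gamma_n$, where $\Gamma_n=BB^\top$. Each scalar row or column carries the time of its block. For use in Theorem \ref{T4}, we allow $B$ to have $m'$ \emph{additional columns} at each time $s\le0$, with entries taken at lag $t-s$ from another array satisfying \eqref{decay}. All proofs cover this case. The minors built for lower bounds never use these columns.

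A \emph{minor} $\mu$ is a set of rows together with an equally large set of columns, and $\Delta(\mu)$ is the absolute value of its determinant. It is \emph{complete} if it uses all rows. A \emph{hole} is an unused column with time in $[1,n]$. The \emph{flux} $\kappa_t(\mu)$, for $1\le t\le n+1$, is the number of columns of $\mu$ before time $t$ minus the number of its rows before time $t$. For a complete minor, $\kappa_t$ is the number of holes at times $\ge t$, so it is nonincreasing.

Given radii $\br=(r_1,\dots,r_n)$, put $w_t=r_1\cdots r_t$, with $w_t=1$ for $t\le0$, and $B^{\br}_{ts}=B_{ts}w_t/w_s$. Counting the powers of each $r_t$ shows that the minors of $B^\br$ are
\begin{equation}\label{flux}
\Delta^{\br}(\mu)=\Delta(\mu)\prod_{t=1}^nr_t^{\kappa_t(\mu)}.
\end{equation}
For a set $Z$ of times, let $\iota_Z$ consist of the unit columns of the rows in $Z$, and let $E_Z=\iota_Z\iota_Z^\top$. The Cauchy--Binet formula for $[B^\br,\iota_Z]$ gives
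\begin{equation}\label{CB}
\det(B^{\br}B^{\br\top}+E_Z)=\sum_\mu\Delta^{\br}(\mu)^2,
\end{equation}
where $\mu$ runs over the minors that use all rows outside $Z$.

If a matrix $F$ has full row rank, its squared maximal minors, divided by $\det FF^\top$, define a probability $\Q$. Let $\Pi$ be the orthogonal projection onto $\ker F$. For a finite set $\mathcal C$ of columns,
\begin{equation}\label{DPP}
\Q(\text{no column of $\mathcal C$ is used})=\frac{\det(FF^\top-F_{\mathcal C}F_{\mathcal C}^\top)}{\det FF^\top}=\det\Pi_{\mathcal{CC}};
\end{equation}
compare \cite{lyons}. Hence the number of unused columns in $\mathcal C$ has mean $\tr\Pi_{\mathcal{CC}}$ and variance $\tr(\Pi_{\mathcal{CC}}-\Pi_{\mathcal{CC}}^2)$, and it is zero with probability $\det(I-\Pi_{\mathcal{CC}})$. Also, $\Pi_{cc}$ is the maximum of $x_c^2$ over $x\in\ker F$ with $|x|\le1$.

\emph{Tight minors.} Take a partition $0=u_0<\dots<u_P=u$, with $I_\nu=[u_{\nu-1},u_\nu]$ and $t_\nu=\lfloor u_\nu T\rfloor$. For an integer $N$, \emph{zone $\nu$} consists of the times $t\le n$ with $|t-t_\nu|\le N$. A minor is \emph{$N$-tight} if it uses every row and column whose time lies in $[1,n]$ outside the zones, and uses no column before time $-N$. The number of such minors is bounded in $T$. Their flux is bounded, and it takes a constant value $k_\nu$ between zones $\nu-1$ and $\nu$. We call $(k_1,\dots,k_P)$ the \emph{type} and set $k_0=k_{P+1}=0$. In zone $\nu$ the minor has $k_{\nu+1}-k_\nu$ more columns than rows.

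\subsection{Proof of Theorem \ref{T1}}
Part (i) is Lemma \ref{LDP} with $U_i=[0,u]$, together with \eqref{KD}.

For (ii), take $k(\cdot)$ from \eqref{prof}. By \eqref{gap}, at every point in the closure of an interval on which $k(\cdot)=i$, some zero-free circle of radius less than $R$ encloses exactly $i$ zeros. The same circle works at nearby points. By compactness there are a partition and radii as in Lemma \ref{REG}, with $k_1\ge\dots\ge k_P$ the values of $k(\cdot)$. That lemma gives a complete minor with $\log\Delta(\mu)\ge T\cD(u)-o(T)$, and $\det\Gamma_n\ge\Delta(\mu)^2$. \qed

\subsection{Proof of Theorem \ref{T2}}
Since $\mathbb E\sup|g|<\infty$, the perturbed array satisfies \eqref{decay} almost surely. Put $\bar R=R$ in cases (a) and (c), and $\bar R=1$ in case (b).

\emph{Step 1: no cancellation.} Consider the minors, for any $n\le T$, that omit at most $N$ rows, have at most $N$ holes and use no column before time $-N$. We claim that almost surely, for every $N$ and all large $T$,
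\begin{equation}\label{nc}
\Delta(\mu)\ge\delta_T\,\sigma_{t-s}\,e^{-3\sqrt T}\Delta(\mu^-)
\end{equation}
whenever $\mu$ is such a minor and $\mu^-$ is obtained from it by removing a row at time $t$ and a column at time $s\le t$.

The covariance matrix of $(g(t/T))_{1\le t\le T}$ is a sum of the nonnegative definite matrices $e^{-2\sqrt l}(\cos\pi l(t-t')/T)_{t,t'}$. The cosine matrices with $0\le l<2T$ add up to $2TI$, so the covariance is at least $e^{-2\sqrt{2T}}I$. Thus, given all other entries of $B$, an entry at lag $t-s$ is normal with standard deviation at least $\delta_T\sigma_{t-s}e^{-\sqrt{2T}}$. The determinant of $\mu$ is affine in that entry, with slope $\pm\Delta(\mu^-)$. Hence \eqref{nc} fails with probability at most $e^{-\sqrt T}$. For fixed $N$ there are polynomially many pairs $(\mu,\mu^-)$, and the Borel--Cantelli lemma proves the claim.

Fix a realization with this property and with the stated nonsingularity. Let $k(\cdot)$ be the function in \eqref{prof} in cases (a) and (b), and any constant in case (c). Steps 2 and 3 are deterministic and show that
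\begin{equation}\label{goal}
\liminf D_T(u)\ge\int_0^uL_{k(v)}(v)\dif v .
\end{equation}

\emph{Step 2: a large tight minor.} Take $v^*$ in the closure of an interval on which $k(\cdot)=k$. Let $k'$ be the number of $i\le k$ with $\gamma_i(v^*)>-\log R$. In case (b), $k'=k$, because $k\le mq$ and $\det A_{v^*}$ has $mq$ zeros. In all cases
\[
L_{k'}(v^*)=L_k(v^*)+(k-k')\log\bar R .
\]
If $k'=0$, put $k^-=k^+=0$. Otherwise let $k^-$ and $k^+$ count the zeros of modulus $<|z_{k'}(v^*)|$ and $\le|z_{k'}(v^*)|$. Write $k'=\theta k^-+(1-\theta)k^+$ with $\theta\in[0,1]$. The map $i\mapsto L_i(v^*)$ is affine on $[k^-,k^+]$. For $v$ near $v^*$, each of $k^\pm$ is the number of zeros inside a fixed zero-free circle of radius less than $R$.

Let $\varepsilon>0$. By continuity and compactness, there is a partition such that $k(\cdot)=k_\nu$ inside $I_\nu$, one choice of $k'_\nu,k^\pm_\nu,\theta_\nu$ and circles serves all of $I_\nu$, and
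\[
\theta_\nu L_{k_\nu^-}+(1-\theta_\nu)L_{k_\nu^+}\ge L_{k_\nu}+(k_\nu-k_\nu')\log\bar R-\varepsilon\quad\text{on }I_\nu .
\]
Apply Lemma \ref{REG} to each of the $2^P$ types $(k_1^\pm,\dots,k_P^\pm)$, with a common $N$. Then apply Lemma \ref{AF} in each coordinate in turn. Since there are boundedly many tight minors, we obtain an $N$-tight minor $\mu'$ of type $(k'_\nu)$ with
\begin{equation}\label{mu1}
\frac1T\log\Delta(\mu')\ge\int_0^uL_{k(v)}(v)\dif v+\log\bar R\sum_\nu|I_\nu|(k_\nu-k'_\nu)-\varepsilon-o(1).
\end{equation}

\emph{Step 3: completing the minor.} Let $\bar\Delta$ be $\Delta^\br$ with $r_t\equiv\bar R$. By \eqref{decay}, the entries of this rescaled matrix are at most $e^{o(T)}$. Expand $\mu'$ successively along each of its rows in the zones, keeping a largest term each time. This gives a subminor $\mu^\circ$ with no rows in the zones and
\[
\bar\Delta(\mu^\circ)\ge e^{-o(T)}\bar\Delta(\mu').
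\]
Each step removes a row and a column that is not later than the row. Hence $\kappa_t(\mu^\circ)\le\kappa_t(\mu')$.

Put $k''_\nu=\max_{\nu'\ge\nu}k'_{\nu'}$. Then $k'_\nu\le k''_\nu\le k_\nu$, since $(k_\nu)$ is nonincreasing. For $\nu\ge1$, the minor $\mu'$ has at least $(k'_\nu-k'_{\nu+1})^+\ge k''_\nu-k''_{\nu+1}$ holes in zone $\nu$. Add all missing rows to $\mu'$, and fill holes until exactly $k''_\nu-k''_{\nu+1}$ remain in each such zone. Finally add columns at bounded times $\le N$ until the flux after zone $0$ is $k''_1$. No column has to be removed, because $k_1''\ge k_1'$. In case (b), choose these last columns at times $\ge1-q$, which is possible since $k''_1\le mq$. The result is a complete minor $\mu''\supset\mu^\circ$ with flux $k''_\nu$ between the zones.

We have $\kappa_t(\mu'')\ge\kappa_t(\mu^\circ)$ between the zones and at $t=n+1$. If $t\ge1$ lies in a zone and $t^+$ is the first time after it, then
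\[
\kappa_t(\mu'')\ge\kappa_{t^+}(\mu'')\ge\kappa_{t^+}(\mu^\circ)\ge\kappa_t(\mu^\circ),
\]
because $\mu''$ is complete and $\mu^\circ$ has no rows in the zone. Pair the rows and the columns of $\mu''$ that are missing from $\mu^\circ$ in increasing order of time. The flux inequality says that every pair has column time $s\le$ row time $t$.

In case (b) we also need $t-s\le q$. Here $k''_\nu=k'_\nu$. If the rows of a zone occupy the times $[\alpha,\beta]$, then exactly $m(\beta-\alpha+1)$ of the missing columns come from that zone, and they lie in $[\alpha-q,\beta]$. The $i$th of them has time at least $\alpha-q+\lceil i/m\rceil-1$, while the $i$th row has time $\alpha+\lceil i/m\rceil-1$. So $t-s\le q$.

Thus $\sigma_{t-s}\ge e^{-o(T)}\bar R^{-(t-s)}$ for every pair. Add the boundedly many pairs one at a time and use \eqref{nc}. This gives $\bar\Delta(\mu'')\ge e^{-o(T)}\bar\Delta(\mu')$. By \eqref{flux},
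\[
\log\Delta(\mu'')\ge\log\Delta(\mu')-T\log\bar R\sum_\nu|I_\nu|(k''_\nu-k'_\nu)-o(T).
\]
Now \eqref{goal} follows from \eqref{mu1}, $k''_\nu\le k_\nu$ and $\det\Gamma_n\ge\Delta(\mu'')^2$.

\emph{Step 4: conclusion.} In cases (a) and (b), \eqref{goal}, \eqref{prof} and Theorem \ref{T1}(i) give $D_T(u)\to\cD(u)$. In case (c) all $\gamma_i\ge0$. Letting $k\to\infty$ in \eqref{goal}, and using Lemma \ref{KMS} with $r_t\equiv1$, we get
\[
\cD(u)=\int_0^uJ(v,1-)\dif v\le\liminf D_T(u)\le\limsup D_T(u)\le\cK(u).
\]
If $\delta=0$, then $A_v$ is holomorphic across the circle and $J(v,1-)=J(v,1)$.

Let $\delta>0$, fix $v$, and average over $g_0(v)$ alone. The function $M\mapsto\mathbb E\log|\det(M+\delta g_0(v))|$ is continuous on complex matrices. Indeed, each ratio of successive leading principal minors is a nondegenerate normal variable plus a term independent of it, so the logarithm is bounded in $L^2$ for bounded $M$. Since $A_v$ is continuous on the closed disc, $\mathbb EJ(v,r)\to\mathbb EJ(v,1)$ as $r\uparrow1$. As $J(v,\cdot)$ is nondecreasing on $(0,1]$, we get $J(v,1-)=J(v,1)$ almost surely. By Fubini's theorem, $\cD=\cK$ almost surely.

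In all cases $A_{t,T}(0)A_{t,T}(0)^\top\preceq\Sigma_{t,T}\preceq\var X_{t,T}$. So $\log\det\Sigma_{t,T}$ is bounded, and pointwise convergence of $D_T$ is uniform.

Finally, predict from the last $l$ observations only, and let first $T$ and then $l$ tend to infinity. The stationary Kolmogorov formula gives $\limsup\log\det\Sigma_{\lceil uT\rceil,T}\le2J(u,1)$ for every $u>0$. In case (c), this bound, boundedness and the convergence of the integrals imply convergence in $L^1$. \qed

\subsection{Proof of Theorem \ref{T3}}
The asserted limit is $2L_k(u)$. Let $\Q$ and $\Pi$ belong to $F=B$. A complete minor without holes at time $n$ is block triangular, with last block $A_{n,T}(0)$. Summing over these minors gives
\begin{equation}\label{last}
\det(I_m-\Pi_{nn})=\Q(\text{no hole at time }n)=\frac{\{\det A_{n,T}(0)\}^2}{\det\Sigma_{n,T}}.
\end{equation}
Let $h_i$ be the hole times of Lemma \ref{LDP}. Choose $\tau_1\in(0,u)$ with $\max_{[u-\tau_1,u]}S_{k+1}<M_{k+1}(u)$, and put $a_1=\lceil(u-\tau_1)T\rceil$. Since $D_T(u)\to\cD(u)$, that lemma gives
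\begin{equation}\label{q1}
\Q(h_{k+1}\ge a_1)\le e^{-cT}.
\end{equation}
If $k=0$, then \eqref{last} tends to one and the proof is complete.

Let $k\ge1$. Choose $\rho$ with $\gamma_k(u)>-\log\rho>\gamma_{k+1}^+(u)$, so that $\rho<1$. For small $\tau\in(0,\tau_1/2)$, these inequalities hold on $[u-\tau,u]$, and $M_k(u-\tau)=S_k(u-\tau)$. With $a=\lceil(u-\tau)T\rceil$, Lemma \ref{LDP} gives
\begin{equation}\label{q2}
\Q(h_k<a)\le\exp\Bigl\{-2T\int_{u-\tau}^u\gamma_k(v)\dif v+o(T)\Bigr\}\le\rho^{2\tau T}
\end{equation}
for large $T$. Outside the events in \eqref{q1} and \eqref{q2}, there are exactly $k$ holes in $[a,n]$ and none in $[a_1,a)$.

Let $x$ be a unit vector in $\ker B$, and fix $r\in(1,R)$. By \eqref{DPP}, $|x_s|^2\le C(e^{-cT}+\rho^{2\tau T})$ for $a_1\le s<a$. Hence, if $\tau$ is small enough,
\[
\Bigl|\sum_{s<a}B_{ts}x_s\Bigr|\le C\bigl(e^{-cT/2}+\rho^{\tau T}+r^{-\tau_1T/2}\bigr)\le C\rho^{\tau T},\qquad a\le t\le n .
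\]
Apply Lemma \ref{SUP} on $[a,n]$, with $d\equiv0$, to $y_s=\rho^{s-n}x_s\mathbf 1\{a\le s\le n\}$. The sequence $\tilde By$ vanishes before $a$. It is bounded on $[a,n]$ by the last display, and after $n$ because $\rho<1$. Therefore $|x_s|\le C\rho^{n-s}$ on $[a,n]$.

Restrict $\Pi$ to $[a,n]$ and index it by $j=n-s$. Its $(j,j')$ block is $O(\rho^{j+j'})$, so every subsequence has a further subsequence converging in trace norm, say to $\Pi^\infty$. The number of holes in $[a,n]$ is at most $mT$ and differs from $k$ with exponentially small probability. Its mean tends to $k$ and its variance to zero. Hence $\Pi^\infty$ is a projection of rank $k$. Passing to the limit in $B\Pi=0$ shows that its range lies in
\[
\mathcal V=\Bigl\{(x_j)_{j\ge0}:\ |x_j|=O(\rho^j),\ \sum_{i\ge0}A(u,i)x_{j+i}=0\text{ for all }j\ge0\Bigr\},
\]
which we regard as a complex vector space.

Let $\mathcal O$ be the space of holomorphic row vectors on a disc of radius slightly larger than $\rho$. Each $x\in\mathcal V$ defines a functional $\sum_j\phi_jz^j\mapsto\sum_j\phi_jx_j$ on $\mathcal O/\mathcal OA_u$, and the shift $\mathcal T:(x_j)\mapsto(x_{j+1})$ is dual to multiplication by $z$. By the Smith normal form, this quotient has dimension $k$, and multiplication by $z$ has eigenvalues $z_1(u),\dots,z_k(u)$ on it. So $\mathcal V$ is the whole dual and equals the range of $\Pi^\infty$.

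Let $U_0$ be the $j=0$ block of a matrix whose columns are an orthonormal basis of $\mathcal V$. Since $|\mathcal Tx|^2=|x|^2-|x_0|^2$,
\[
\det(I_m-\Pi^\infty_{00})=\det(I_k-U_0^*U_0)=|\det\mathcal T|_{\mathcal V}|^2=\prod_{i\le k}|z_i(u)|^2 .
\]
Together with \eqref{last}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{T4}}
We start with the numerator of $\HM_{t,T}$. On $2\sqrt T$ consecutive rows, the coefficients can be frozen at a cost $o(1)$ in operator norm. Since $f$ is uniformly positive definite, Lemma \ref{IMS} shows that the covariance matrices of $X$, and hence of $X^{(1)}$, have spectrum in a fixed interval $[c,C]$. The inverse of the prediction error matrix is the last diagonal block of the inverse covariance matrix. Approximate $1/x$ uniformly on $[c,C]$ by polynomials. For a polynomial, the last diagonal block converges to its stationary counterpart as $t/T\to u>0$, by \eqref{decay}. Therefore the logarithm of the numerator converges boundedly to $(2\pi)^{-1}\int\log\det2\pi f(u,\lambda)_{11}\dif\lambda$.

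Because $H_{t,T}(0)_{12}=0$, the denominator is the determinant of the one-step prediction error matrix of
\begin{equation}\label{res}
\sum_{j\ge0}H_{t,T}(j)_{11}\ep^{(1)}_{t-j}+\sum_{j\ge t}H_{t,T}(j)_{12}\ep^{(2)}_{t-j}.
\end{equation}
This is \eqref{model} with $A=H_{11}$ and with additional columns. Consequently
\begin{equation}\label{red}
\frac1T\sum_{t\le uT}\HM_{t,T}=\int_0^u\GC(v)\dif v+2\{\cK(u)-D_T(u)\}+o(1),
\end{equation}
where $\cK$ and $D_T$ refer to \eqref{res}. All assertions now follow from \eqref{KD} and Theorems \ref{T1}, \ref{T2} and \ref{T3}. \qed

\subsection{Proof of Theorem \ref{T5}}
By compactness, one fixed power of every frozen companion matrix has norm at most $1/4$. For large $T$, products of that many consecutive companion matrices have norm at most $1/2$. Hence Assumption \ref{A2} holds with some $R>1$ and $H_u=\Phi_u^{-1}$. Note that $\det H_{11}=\det\Phi_{22}/\det\Phi$.

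We use Jacobi's identity for complementary minors in the following form. If $e$ has identity covariance and $(\xi,y)=\Theta e$ with $\Theta$ invertible, then $\det\var y=(\det\Theta)^2\det Q$, where $Q$ is the quadratic form $\xi\mapsto|\Theta^{-1}(\xi,0)|^2$.

First apply it to the moving average with coefficients $\Phi(t/T,j)_{22}$, taking for $\xi$ its $q$ presample noises. Its covariance determinant is
\[
\det\Gamma_n'=\det Q'\prod_{t\le n}\{\det\Phi(t/T,0)_{22}\}^2 .
\]
Here $Q'(\xi)=\sum_{t=1-q}^n|x_t|^2$ for the solution of $\sum_j\Phi(t/T,j)_{22}x_{t-j}=0$ with initial values $\xi$.

Next apply it to \eqref{VAR}, with $\xi=(X_{1-q},\dots,X_0)$ and $y=(X^{(1)}_t,\ep^{(2)}_t)_{1\le t\le n}$. The vector $e$ consists of the standardized $\xi$ and $\ep_1,\dots,\ep_n$. The covariance determinant of \eqref{res} equals $\det\var y$, so
\[
\det\Gamma_n=\det\var\xi\cdot\det Q\prod_{t\le n}\{\det\Phi(t/T,0)_{11}\}^{-2}.
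\]
By stability, $Q(\xi)$ is comparable, uniformly in $T$, to the squared norm of the path $x$ with initial values $\xi$ and $y=0$. Solve the second block of equations backwards for $t=q,\dots,1$, using the nonsingularity of $\Phi(\cdot,q)_{22}$. This gives a bounded matrix $C_T$ such that the path with $\xi^{(2)}=C_T\xi^{(1)}$ vanishes for $t\ge1$. Subtracting that path shows that $Q(\xi)$ is comparable to $|\xi^{(1)}|^2+Q'(\xi^{(2)}-C_T\xi^{(1)})$. The dimension of $\xi$ is fixed, so $\log\det Q=\log\det Q'+O(1)$. Thus
\[
\log\det\Gamma_n=\log\det\Gamma_n'-2\sum_{t\le n}\log|\det\Phi(t/T,0)|+O(1).
\]
By Jensen's formula, the values of $\cK$ for $H_{11}$ and $\Phi_{22}$ differ by the corresponding integral. Hence $\cK-D_T$ in \eqref{red} may be computed from $\Phi_{22}$, up to $o(1)$. Theorems \ref{T1} and \ref{T2} finish the proof. \qed

\subsection{Proof of Corollary \ref{C1}}
Perturb $H_{11}$ as in case (c), with $\delta_T=1/T$, and fix a realization for which Theorem \ref{T4}(iii) holds. The spectral density is unchanged. The two covariance matrices of the sample are bounded below and differ by $O(1/T)$ in operator norm. The Kullback--Leibler divergence between the two laws is at most a constant times the squared Frobenius norm of this difference, which is $O(1/T)$. So their total variation distance tends to zero. By Theorem \ref{T4}(i) and (iii), the two targets differ by at least $2\int_0^u\cE(v)\dif v-o(1)$, and this integral is positive. \qed

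\section{Upper bounds for minors}\label{aB}
The first lemma is the moment argument of \cite{kms}.

\begin{lem}\label{KMS}
Let the radii $r_t$ belong to a fixed finite subset of $(0,R)\cup\{1\}$ and change value a bounded number of times. Let $Z$ have bounded size, and put $G=B^\br B^{\br\top}+E_Z$. Then, uniformly in these choices,
\[
\tfrac12\log\det G\le T\int_0^{n/T}J(v,r_{\lceil vT\rceil})\dif v+o(T).
\]
If $G\succeq cI$, equality holds up to $o(T)$. Both statements remain true if any columns at times $\le0$ are deleted.
\end{lem}

\begin{proof}
By \eqref{decay}, $\|G\|$ is bounded. Let $\phi$ be a polynomial, and let $t$ be at distance at least $\sqrt T$ from $0$, $n$, $Z$ and the changes of radius. By \eqref{decay} again, the $t$th diagonal block of $\phi(G)$ differs by $o(1)$, uniformly, from
\[
\frac1{2\pi}\int_{-\pi}^\pi\phi\bigl(A_{t/T}(r_te^{\mi\lambda})A_{t/T}(r_te^{\mi\lambda})^*\bigr)\dif\lambda .
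\]
Summing over $t$ gives $\tr\phi(G)$ up to $o(T)$. The same holds for continuous $\phi$ by uniform approximation. For the upper bound take $\phi(x)=\log(x+\varepsilon)$. Let $\varepsilon\downarrow0$ by monotone convergence for each of the finitely many radii, noting that $J\ge L_0$. For the lower bound take $\phi(x)=\log\max(x,c)$.
\end{proof}

\begin{lem}\label{LDP}
Let $R>1$, and choose $K$ with $\gamma_K<0$ on $[0,1]$. For a complete minor, let $h_1\ge h_2\ge\cdots$ be the times of its holes, followed by zeros. For nonempty closed sets $U_1,\dots,U_K\subset[0,u]$,
\[
\limsup\frac1{2T}\log\sum_{\mu:\ h_i/T\in U_i,\ i\le K}\Delta(\mu)^2\le\int_0^uL_0(v)\dif v+\sum_{i\le K}\max_{U_i}S_i .
\]
\end{lem}

\begin{proof}
First let $R<\infty$, and fix $\varepsilon>0$. By \eqref{leg} and continuity, there are step functions $r^{(0)},\dots,r^{(K)}$ with values in $(0,R)$ such that
\[
J(v,r^{(i)}(v))-i\log r^{(i)}(v)\le L_i(v)+\varepsilon .
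\]
Since $\gamma_K<0$, we may take $r^{(K)}\ge1$. Fix $h_1,\dots,h_K$. This fixes $k_t=\min(\kappa_t,K)=\#\{i\le K:h_i\ge t\}$. With $r_t=r^{(k_t)}(t/T)$, identity \eqref{flux} gives $\Delta(\mu)\le\Delta^\br(\mu)\prod_tr_t^{-k_t}$. By \eqref{CB} and Lemma \ref{KMS}, the sum of $\Delta(\mu)^2$ over these minors is at most
\[
\exp\Bigl[2T\Bigl\{\int_0^uL_0(v)\dif v+\sum_{i\le K}S_i(h_i/T)+\varepsilon\Bigr\}+o(T)\Bigr].
\]
There are at most $(n+1)^K$ choices of the $h_i$, which proves the claim.

For $R=\infty$, apply this with finite radii tending to infinity. The corresponding functions $S_i$ are continuous and decrease to the given ones, so their maxima over $U_i$ converge.
\end{proof}

\section{Lower bounds for minors}\label{aC}
We begin with two standard localization estimates.

\begin{lem}\label{IMS}
Let $F$ have block rows $1,\dots,n$ and satisfy $\|F_{ts}\|\le\beta_T(t-s)$, where $\beta_T$ converges in $\ell^1$. Suppose $|F^\top y|^2+|E_Zy|^2\ge c|y|^2$ for all $y$ supported on a time interval of length $2\sqrt T$. Then $FF^\top+E_Z\succeq(c/4)I$ for large $T$.
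\end{lem}

\begin{proof}
Let $\chi_l(t)=\chi(t/\sqrt T-l)$, where $\chi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$. Then $\sum_l\chi_l^2=1$. By the inequalities of Minkowski and Young,
\[
\sum_l|F^\top\chi_ly-\chi_lF^\top y|^2\le\Bigl\{\sum_j\beta_T(j)\min(2,C|j|/\sqrt T)\Bigr\}^2|y|^2=o(1)|y|^2 .
\]
Summing the hypothesis over the vectors $\chi_ly$ gives $c|y|^2\le2|F^\top y|^2+|E_Zy|^2+o(1)|y|^2$.
\end{proof}

\begin{lem}\label{SUP}
Let $\rho<R$, and let $\det A_v$ have no zero on $|z|=\rho$ for $v$ in a closed interval $I$. For integers $1\le a\le b$ in $TI$, define $\tilde B$ on $\mathbb Z$ by $\tilde B_{ts}=\rho^{t-s}A_{t',T}(t-s)\mathbf 1\{s\le t\}$, where $t'$ is the point of $[a,b]$ nearest to $t$. For small $\eta>0$ and large $T$,
\[
\sup_se^{\eta d(s)}|y_s|\le C\sup_te^{\eta d(t)}|(\tilde By)_t|
\]
for every finitely supported $y$ and every $1$-Lipschitz function $d$.
\end{lem}

\begin{proof}
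Let $G(v,j)$ be the Laurent coefficients of $A_v(z)^{-1}$ on $|z|=\rho$, and put $Q_{st}=\rho^{s-t}G(s'/T,s-t)$. For small $\eta$ we have $\rho e^{\eta}<R$ and $\|Q_{st}\|\le Ce^{-2\eta|s-t|}$. If $A_{t',T}$ is replaced by $A(s'/T,\cdot)$, then row $s$ of $Q\tilde B$ becomes row $s$ of the identity. So, in the weighted supremum norm, $Q$ is bounded and the norm of $Q\tilde B-I$ is at most
\[
C\sup_s\sum_te^{-\eta|s-t|}\sum_j(\rho e^\eta)^j\|A_{t',T}(j)-A(s'/T,j)\|.
\]
This tends to zero by \eqref{decay} and uniform continuity.
\end{proof}

\begin{lem}\label{REG}
Fix a partition and radii $\rho_\nu\in(0,R)$. Suppose that, for all $v\in I_\nu$, $\det A_v$ has no zero on $|z|=\rho_\nu$ and has $k_\nu$ zeros inside. Then there is an $N$ such that, for large $T$, some $N$-tight minor of type $(k_1,\dots,k_P)$ satisfies
\[
\log\Delta(\mu)\ge T\sum_\nu\int_{I_\nu}L_{k_\nu}(v)\dif v-o(T).
\]
If $k_1\ge\dots\ge k_P$, the minor can be chosen complete.
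\end{lem}

\begin{proof}
Put $r_t=\rho_\nu$ for $t_{\nu-1}<t\le t_\nu$. Let $F$ be $B^\br$ without the additional columns and the columns before time $-N_0$. Let $Z$ consist of the times within $N_0$ of those $t_\nu$, $0<\nu<P$, for which $k_{\nu+1}>k_\nu$. In the nonincreasing case $Z$ is empty.

\emph{Step 1: $FF^\top+E_Z\succeq cI$ for a suitable $N_0$.} At an interior cut $u_\nu$, consider the operator $\Lambda_{ts}=A(u_\nu,t-s)\omega_t/\omega_s$ on $\ell^2(\mathbb Z)$. Here $\omega_t/\omega_{t-1}=\varrho_t$ equals $\rho_\nu$ for $t\le0$ and $\rho_{\nu+1}$ for $t\ge1$. Up to a compact operator, $\Lambda$ is a direct sum of two block Toeplitz operators with continuous nonsingular symbols. Such operators are Fredholm \citep[Chapter 6]{bs}. For large $N_0$, no nonzero vector of the finite-dimensional space $\ker\Lambda^\top$ vanishes on $[-N_0,N_0]$. Then $\Lambda\Lambda^\top+E_{[-N_0,N_0]}$ is nonnegative, Fredholm and injective, hence bounded below.

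If $k_{\nu+1}\le k_\nu$, then $\Lambda\Lambda^\top$ is itself bounded below. To see this, let $G_t(j)$ be the Laurent coefficients of $A_{u_\nu}^{-1}$ on $|z|=\varrho_t$. The matrix $G_t(s-t)\omega_s/\omega_t$ is a right inverse of $\Lambda$, and we claim it decays exponentially off the diagonal. If $\rho_{\nu+1}\le\rho_\nu$, this follows from $\omega_s/\omega_t\le\varrho_t^{s-t}$. Otherwise the closed annulus between the two circles is free of zeros. The two Laurent series then agree, and $\omega_s/\omega_t\le\max(\rho_\nu^{s-t},\rho_{\nu+1}^{s-t})$.

Now multiply the columns of $F$ at times $-N_0\le s\le0$ by $\rho_1^{-s}$. This changes $FF^\top$ by at most a constant factor in the order of quadratic forms. The rows of the resulting matrix in a time interval of length $2\sqrt T$ differ by $o(1)+O(e^{-cN_0})$ from those of a Laurent operator with symbol $A_v(\rho_\nu e^{\mi\lambda})$, provided they stay $\sqrt T$ away from the interior cuts. These symbols are uniformly invertible. Near an interior cut, the rows differ by $o(1)$ from those of a translate of $\Lambda$. Lemma \ref{IMS} completes the step.

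\emph{Step 2: holes stay near the cuts.} Let $\Q$ belong to $[F,\iota_Z]$, and let $x$ be a unit vector in its kernel. For small $\eta$ we have $\|F_{ts}\|\le Ce^{-2\eta(t-s)}$. Let $y$ be the restriction of $x$ to the columns of $F$ in $[a,b]=[t_{\nu-1}+1,t_\nu]$, and let $d$ be the distance to $\{a,b\}$. Take $\tilde B$ from Lemma \ref{SUP} with $\rho=\rho_\nu$. For $t\in[a,b]\setminus Z$ we have $(\tilde By)_t=-\sum_{s<a}F_{ts}x_s$. The sequence $\tilde By$ vanishes before $a$, is bounded on $Z$ and decays exponentially after $b$. So $|(\tilde By)_t|\le Ce^{-\eta d(t)}$, and the lemma gives $|x_s|\le Ce^{-\eta d(s)}$ on $[a,b]$. By \eqref{DPP} and a union bound, there is an $N\ge N_0$ for which the $N$-tight minors have probability at least $1/2$.

\emph{Step 3: the type.} By Steps 1 and 2 and Lemma \ref{KMS}, one of the boundedly many tight minors uses all rows outside $Z$ and satisfies
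\begin{equation}\label{big}
\log\Delta^\br(\mu)\ge T\sum_\nu\int_{I_\nu}J(v,\rho_\nu)\dif v-o(T).
\end{equation}
Let $(k_\nu^*)$ be its type. Replace one radius $\rho_\nu$ by $\rho_\nu e^{\pm\eta}$, with $\eta$ small. By \eqref{flux}, the left side changes by $\pm\eta k^*_\nu|I_\nu|T+O(1)$. By Jensen's formula, the upper bound from \eqref{CB} and Lemma \ref{KMS} changes by $\pm\eta k_\nu|I_\nu|T$. Both signs are allowed, so $k_\nu^*=k_\nu$ for large $T$. The lemma now follows from \eqref{big}, \eqref{flux} and \eqref{leg}.
\end{proof}

The last lemma supplies the flux values that no zero-free circle realizes.

\begin{lem}\label{AF}
Let $W(\mathbf k)$ be the sum of $\Delta(\mu)^2$ over the $N$-tight minors of type $\mathbf k$. Suppose $\mathbf k^-$ and $\mathbf k^+$ differ in one coordinate, $W(\mathbf k^\pm)>0$, and $\mathbf k=\theta\mathbf k^-+(1-\theta)\mathbf k^+$ is integral, with $\theta\in[0,1]$. Then
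\[
W(\mathbf k)\ge W(\mathbf k^-)^\theta\,W(\mathbf k^+)^{1-\theta}.
\]
\end{lem}

\begin{proof}
Let $F_*$ consist of the $c_*$ columns of $B$ whose times lie in $[1,n]$ outside the zones. Let $F_\nu$ consist of the columns of $B$ in zone $\nu$ and the unit columns of the $n_\nu$ rows in that zone. Put $V_*=F_*F_*^\top$ and $V_\nu=F_\nu F_\nu^\top$. Tight minors of type $\mathbf k$ correspond to maximal minors of $[F_*,F_0,\dots,F_P]$ that use all of $F_*$ and $c_\nu=n_\nu+k_{\nu+1}-k_\nu$ columns of $F_\nu$. By the Cauchy--Binet formula, $W(\mathbf k)$ is the coefficient of $x_*^{c_*}\prod_\nu x_\nu^{c_\nu}$ in $\det(x_*V_*+\sum_\nu x_\nu V_\nu)$. That is,
\[
W(\mathbf k)=\frac{(mn)!}{c_*!\prod_\nu c_\nu!}\,\mathsf D(V_*[c_*],V_0[c_0],\dots,V_P[c_P]).
\]
Here $\mathsf D$ is the mixed discriminant, the symmetric multilinear form with $\mathsf D(V,\dots,V)=\det V$, and brackets denote repetition. For positive definite arguments $\mathsf D$ is positive, and the inequality of \cite{alex} states that
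\[
\mathsf D(V,V',\dots)^2\ge\mathsf D(V,V,\dots)\,\mathsf D(V',V',\dots),
\]
with the remaining arguments fixed.

Raising $k_\nu$ by one raises $c_{\nu-1}$ by one and lowers $c_\nu$ by one. Add $\varepsilon I$ to every matrix. Then the mixed discriminant and the multinomial coefficient are both positive and log-concave in $k_\nu$, so the asserted inequality holds. Let $\varepsilon\downarrow0$.
\end{proof}

\end{document}
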